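# A mode–order law for the memory of SNAP quantum reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bosonic quantum reservoir stores past inputs in a finite number of modes. For selective number-dependent arbitrary phase (SNAP) encoding, Zhang, Wu, Gao and Wang showed that first and second moments realize all candidate history functions on a window of length $L$ when there are $m\ge L$ memory modes. Here we determine the longest realizable window as a function of the mode count $m$, the moment order $q$, and the number of shots $N$. Up to constant factors, and above fixed thresholds, it equals $m\min\{q,\log N\}$. An explicit hopping chain realizes all interactions among $p$ input times exactly, using order $O(\lceil L/m\rceil)$ and $e^{O(\lceil L/m\rceil)}$ shots, whenever $m\ge p+1$. In particular, three modes realize the original candidate space on a window of any length. For independent inputs and nondegenerate encodings, we prove a matching converse for every passive memory and every measurement followed by a linear readout. These bounds also give the optimal alignment error for targets with algebraically decaying memory.

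## 1. Introduction

Quantum reservoir computing processes a time series with fixed quantum dynamics and trains only a linear map from measurement results to predictions [1]. Bosonic networks are a natural platform, since linear propagation combined with nonlinear encoding and polynomial readout is already universal [2]. Each bosonic mode also has infinitely many observables. It is therefore natural to ask how far richer measurements can replace additional modes.

The standard limit on a reservoir is that its total information processing capacity cannot exceed the number of features [3]. For moments through order $q$ on $m$ modes, this number is $\binom{2m+q}{q}$. Finite sampling reduces the usable capacity according to a signal-to-noise spectrum [4], and exact finite-shot risks have been derived for given passive photonic circuits [5]. Other recent work restricts the nonlinear functions available from linear and Gaussian reservoirs [6–8]. The closest result is that of Zhang, Wu, Gao and Wang [9], who combine SNAP encoding [10] with a hopping chain. Their Theorem 1 bounds the dimension readable from first and second moments. It also shows that $m\ge L$ modes realize a candidate space of one-time and two-time functions on $L$ inputs. Their Theorem 3 isolates the alignment error that remains otherwise. To our knowledge, these works do not determine the best window or alignment error once the couplings, the moment order, and the shot budget can all be chosen.

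Here we show that modes and moment order can be exchanged, and that their product sets the window length. The construction uses the fact that a SNAP gate leaves the population of the highest occupied Fock level unchanged. A moment that removes the largest possible number of photons from an input therefore does not depend on that input. By treating all unwanted inputs in this way, a few modes can isolate any chosen ages in a long history.

We then prove that no passive memory does substantially better. The total capacity for recalling individual inputs is $O(m\min\{q,1+\log N\})$, even if a different measurement is optimized for each delay. For fixed $q$, this replaces the feature-count bound of order $m^q$ by a bound linear in $m$. All proofs are given in Appendix A.

## 2. Readout resources and readable history functions

### 2.1 Encoding, propagation, and measurement

We use the architecture of Ref. [9]. Each input $u$ is encoded in a fresh mode as

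$$
|\psi(u)\rangle=\sum_{n=0}^{D}c_ne^{i\lambda_nu}|n\rangle,\qquad \rho(u)=|\psi(u)\rangle\langle\psi(u)|,
$$

where $D\ge1$ and $c_D\ne0$. We write $u_k$ for the input of age $k$ and $\hat a_k$ for its mode.

The *encoding Fourier space* $\mathcal E$ is the real span of the real and imaginary parts of the entries of $\rho(u)$. Let $\mathcal F_{L,p}$ be spanned by products of functions in $\mathcal E$ evaluated at no more than $p$ distinct ages below $L$. The candidate space $\mathcal D_L$ of Ref. [9] is a subspace of $\mathcal F_{L,2}$. With $\mu=\langle\hat a\rangle$ and $\zeta=\langle\hat a^2\rangle$, it is spanned by the constant, the real and imaginary parts of $\mu(u_k)$ and $\zeta(u_k)$, and the two-age products of the real and imaginary parts of $\mu$.

In *window operation*, the memory starts in vacuum and receives $L$ inputs. A *passive memory* is any system of $m$ modes whose annihilation operators then satisfy

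$$
\hat{\boldsymbol r}=\sum_{k<L}v_k\hat a_k+(\text{annihilation operators of vacuum modes}),\qquad v_k\in\mathbb C^m. \tag{1}
$$

This definition allows arbitrary interferometers, time-dependent couplings, and loss.

A *chain* is the special case studied in Ref. [9]. Its single-particle Hamiltonian $\mathsf h$ is real, symmetric, and tridiagonal with zero diagonal, and site $0$ carries the input. If $A$ and $b$ are the memory-to-memory and input-to-memory blocks of $e^{-i\tau\mathsf h}$, then $v_k=A^kb$. The chain is *stable* if $A$ has spectral radius below one. In that case $AA^\dagger+bb^\dagger=I$ gives $\sum_kv_kv_k^\dagger=I$, and *continuous operation* is the limit $L\to\infty$ of the moments.

A linear readout of moments through order $q$ is the expectation $g_O=\langle O\rangle$ of a Hermitian polynomial $O$ of degree at most $q$ in $\hat{\boldsymbol r}$ and $\hat{\boldsymbol r}^\dagger$. The value $q=\infty$ allows any polynomial in continuous operation, and any symmetric operator defined on finite-photon vectors in window operation. Averaging $N$ measurement outcomes gives the optimal error

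$$
\mathcal R_{q,N}(T)=\inf_O\Big\{\|T-g_O\|_2^2+\frac1N\,\mathbb E\operatorname{Var}(O)\Big\} \tag{2}
$$

for a target $T$. The variance is taken in the memory state, while $\mathbb E$ and $\|\cdot\|_2$ refer to the input law. Exact expectations correspond to $N=\infty$.

Dividing the shots among different observables cannot improve on Eq. (2), because $\sum_{i=1}^N\operatorname{Var}(O_i)\ge\operatorname{Var}(\sum_iO_i)/N$. Generalized measurements cannot improve on it either, since their variance is at least that of their first-moment operator.

Statements about errors and shot counts use the following condition.

**Condition (ND).** The inputs are independent with a common law $P_0$, all $c_n$ are nonzero, and the functions $1$ and $e^{i(\lambda_n-\lambda_j)u}$, $n\ne j$, are linearly independent in $L^2(P_0)$.

The two eight-level encodings compared in Ref. [9] have distinct gaps and satisfy (ND) for uniform inputs. Throughout, positive constants $c,C,C_1,C_2$ depend only on the encoding, $P_0$, and $p$.

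### 2.2 Second moments and programmable responses

We first settle the case $q=2$ by replacing the dimension bound of Ref. [9] with a closed formula. Let $\mathcal S_L$ be the space readable from first and second moments in window operation.

**Lemma 1. Exact dimension at order two.** Consider a stable chain with $m\le L$ and $\det(z-A)=\sum_l\chi_lz^l$. Suppose that the $2L^2+2L+1$ listed generators of $\mathcal D_L$ are linearly independent. Then

$$
\dim\mathcal S_L=2m^2+3m+1-L+\big|\{i+l:\ \chi_l\ne0,\ 0\le i<L-m\}\big| .
$$

In particular, $\mathcal S_L\ne\mathcal D_L$ when $m<L$.

Longer windows therefore require higher moments. They also require control of the responses $v_k$, which the couplings provide.

**Lemma 2. Chains with prescribed poles.** Let $\chi$ be a real monic polynomial of degree $m$ with all roots in the open unit disk. There is a chain with positive couplings and $\det(z-A)=\chi(z)$. Its response sequences $(\xi\cdot v_k)_{k\ge0}$, $\xi\in\mathbb C^m$, are exactly the solutions of the linear recurrence with characteristic polynomial $\chi$.

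The proof combines two classical tools, the Clark measure of a Blaschke product [11] and the reconstruction of a Jacobi matrix from spectral data [12]. The case $\chi=z^m$ is the sequential-storage chain described by Kay [13].

## 3. Long windows from few modes

### 3.1 Exact finite-window realization

We divide the ages into $G$ residue classes and assign $p+1$ collective modes to each class. Within a class, one collective mode can be chosen to respond to every age except $p$ prescribed ones. A sufficiently high moment of this mode then removes the dependence on all the other ages.

**Theorem 1. Exact realization with few modes.** Let $p\ge1$, $m\ge p+1$, and $L\ge1$. Set

$$
G=\Big\lfloor\frac m{p+1}\Big\rfloor,\qquad \ell=\Big\lceil\frac LG\Big\rceil,\qquad \varrho=1-\frac1{2\ell}.
$$

Run the chain with $\chi(z)=(z^G-\varrho)^{p+1}$, which has at most $m$ modes, on a window of length $L$. For every $T\in\mathcal F_{L,p}$ there is an observable $O$ of order at most $2pD\ell$ such that $g_O=T$ on every input history. Under (ND), it can be chosen so that

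$$
\mathbb E\langle O^2\rangle\le e^{C_1\ell}\,\|T\|_2^2. \tag{3}
$$

Taking $p=2$ replaces the requirement $m\ge L$ of Ref. [9] by $m\ge3$, at the cost of a higher moment order. The realized space is also larger than $\mathcal D_L$. For the eight-level encodings, each factor of a two-time product can range over all $56$ nonconstant Fourier directions, compared with two in $\mathcal D_L$. The identity $g_O=T$ requires no assumption on the input distribution.

### 3.2 Continuous operation

Without a reset, inputs older than the window also reach the readout. Small poles suppress them, and one mode per class can then be saved.

**Theorem 2. Realization without reset.** Let $m\ge p$, $G=\lfloor m/p\rfloor$, and $\ell=\lceil L/G\rceil$. Run the chain with $\chi(z)=(z^G-\varrho)^p$ continuously. For every $T\in\mathcal F_{L,p}$ there are observables $O_\varrho$ of order at most $2pD\ell$, depending linearly on $T$, such that $g_{O_\varrho}\to T$ uniformly over input histories as $\varrho\downarrow0$.

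Neither the mode count nor the moment order depends on the requested accuracy. Since $\mathcal F_{L,p}$ is finite-dimensional, one choice of $\varrho$ serves all targets in a bounded set.

## 4. Memory limits and prediction guarantees

### 4.1 A capacity bound for arbitrary measurements

For a centered target $T$ of unit variance, $1-\mathcal R_{q,N}(T)$ is its finite-shot capacity [3,4], here optimized over the measurement.

**Theorem 3. Mode–order bound on memory.** Assume (ND), and let $q,N\ge1$. Let $e_0,e_1,\ldots$ be any real centered unit vectors in $L^2(P_0)$. Every passive memory with $m$ modes in window operation, and every stable chain with $m$ modes in continuous operation, satisfies

$$
\sum_{k\ge0}\big[1-\mathcal R_{q,N}(e_k(u_k))\big]\le C_2\,m\min\{q,\ 1+\log N\}. \tag{4}
$$

The proof uses the linear relations among the vectors $v_k$. These relations force any dependence on a typical age to be accompanied by dependence on other ages, which appears as prediction error. Each step of the argument sets aside $O(m)$ ages. The remainder vanishes after $q$ steps and falls below the shot noise after $O(\log N)$ steps.

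The same relations show that the mode threshold in Theorem 1 is exact.

**Lemma 3. Least number of modes.** Assume (ND) and $D\ge3$. If $m\le p<L$, no passive memory in window operation realizes all of $\mathcal F_{L,p}$ exactly, even with $q=\infty$.

### 4.2 Optimal window and alignment error

For this subsection, assume (ND), $m\ge p+1$, and $q\ge2pD$, and put

$$
M=m\min\{q,\log N\}.
$$

We take $M$ to be finite. For $0<\delta<1$, let $L_*$ be the largest $L$ for which some memory covered by Theorem 3, with at most $m$ modes, satisfies $\mathcal R_{q,N}(T)\le\delta\|T\|_2^2$ for all $T\in\mathcal F_{L,p}$.

**Corollary 1. Longest realizable window.** If $N\ge\max\{C,\delta^{-2}\}$, then

$$
cM\le L_*\le\frac{CM}{1-\delta}.
$$

A chain attains the lower bound. For $p=2$, the same bounds hold with $\mathcal D_L$ in place of $\mathcal F_{L,2}$.

To connect this result with forecasting, let $f$ be the conditional mean of the response given the history. Let $\mathcal F$ be the closed span of all the spaces $\mathcal F_{L,p}$. Every $g_O$ lies in $\mathcal F$, so the projection argument of Ref. [9, Theorem 3] gives the least prediction risk as

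$$
\sigma_{\rm irr}^2+\|f-\Pi_{\mathcal F}f\|_2^2+\mathcal R_{q,N}(\Pi_{\mathcal F}f),
$$

where $\sigma_{\rm irr}^2$ is the irreducible error. For $N=\infty$, the last term is the squared alignment error.

For $\alpha>0$ and fixed $p$, let $\mathcal C_\alpha$ consist of the functions $f$ in the closure of $\bigcup_L\mathcal F_{L,p}$ such that

$$
\|f\|_2\le1,\qquad \big\|f-\mathbb E[f\mid u_0,\ldots,u_{L-1}]\big\|_2\le L^{-\alpha}\quad(L\ge1).
$$

**Corollary 2. Optimal alignment rate.** If $N\ge C$, then, with constants that may also depend on $\alpha$,

$$
cM^{-2\alpha}\le\inf_{\rm memory}\ \sup_{f\in\mathcal C_\alpha}\mathcal R_{q,N}(f)\le CM^{-2\alpha}+N^{-1/2}.
$$

The infimum is over the memories allowed in Corollary 1. With exact expectations, the optimal squared alignment error is thus of order $(mq)^{-2\alpha}$. Chains attain this rate in both window and continuous operation.

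## 5. Conclusion and Discussion

The window of a SNAP reservoir is governed by the product $m\min\{q,\log N\}$. The condition $m\ge L$ of Ref. [9] describes the low-order end of this relation. At the other end, three modes suffice for any window. Saving a factor $\ell$ in modes requires moments of order proportional to $\ell$ and a shot count exponential in $\ell$, and no choice of passive couplings or measurement avoids these costs.

The converse needs both of its main assumptions. If only even Fock levels are occupied, (ND) fails and $\mu=0$. The moments $\sum_kv_kv_k^\top\zeta(u_k)$ can then resolve $m(m+1)/2$ ages for generic $v_k$. Subtracting products of measured means has a similar effect, but that readout is nonlinear in the raw moments.

We have not optimized the constants, and the observables in Theorem 1 are demanding joint measurements. The dependence on $q$ is sharp up to constants in both modes of operation. The dependence on $N$ is shown to be sharp only in window operation, and the best shot cost without reset remains open.

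## References

1. K. Fujii and K. Nakajima, Phys. Rev. Applied **8**, 024030 (2017).
2. J. Nokkala et al., Commun. Phys. **4**, 53 (2021).
3. J. Dambre, D. Verstraeten, B. Schrauwen and S. Massar, Sci. Rep. **2**, 514 (2012).
4. F. Hu et al., Phys. Rev. X **13**, 041020 (2023).
5. Y. Zhang, T. Zhou, Y. Jiang, T. Chen and H. Tang, *An exact polynomial task–risk bridge for time-multiplexed photonic quantum reservoirs*, arXiv:2609.35243.
6. J. Nokkala, F. Centrone and F. Arzani, *A hidden bottleneck in classical and quantum linear reservoir computing*, arXiv:2605.29071.
7. D. Soh, *Computational superiority of non-Markovian Kerr feedback in continuous-variable quantum reservoir computing*, arXiv:2606.06689.
8. D. Soh, *A charge selection rule fixes what a squeezed-light reservoir computer can compute and afford*, arXiv:2608.19668.
9. L.-F. Zhang, Y. Wu, Y.-P. Gao and C. Wang, *Task-aligned bosonic quantum reservoir computing with SNAP encoding*, arXiv:2611.35726.
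10. R. W. Heeres et al., Phys. Rev. Lett. **115**, 137002 (2015).
11. D. N. Clark, J. Analyse Math. **25**, 169 (1972).
12. C. de Boor and G. H. Golub, Linear Algebra Appl. **21**, 245 (1978).
13. A. Kay, *A review of perfect state transfer and its application as a constructive tool*, arXiv:0903.4274.
14. W. Hoeffding, Ann. Math. Statist. **19**, 293 (1948).
15. A. Mikhalev and I. V. Oseledets, Linear Algebra Appl. **538**, 187 (2018).
16. E. Hazan and Z. Karnin, *Volumetric spanners: an efficient exploration basis for learning*, J. Mach. Learn. Res. **17** (2016).

## Appendix A. Derivations and proofs

### A.1 Normally ordered symbols

For an operator $X$ with finitely many nonzero Fock matrix elements, define its *symbol* as $\operatorname{Tr}(Xe^{z\hat a^\dagger}e^{w\hat a})$. The symbol of $|i\rangle\langle j|$ is $z^jw^i/\sqrt{i!\,j!}$ plus a combination of monomials $z^{j-l}w^{i-l}$ with $l\ge1$. This triangular form has the following consequences.

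- Symbols give a linear bijection between such operators and polynomials, also for several modes.
- The trace is the value of the symbol at the origin.
- The range of $X$ lies in $\mathcal H_D=\operatorname{span}\{|0\rangle,\ldots,|D\rangle\}$ exactly when its symbol has degree at most $D$ in $w$.
- Operators on $\mathcal H_D$ with zero diagonal correspond to
$$
\mathcal V=\operatorname{span}_{\mathbb C}\{z^rw^s:\ 0\le r,s\le D,\ r\ne s\}.
$$

Write the symbol of $\rho(u)$ as $\varphi_u(z,w)=\sum_{r,s\le D}\varphi_{rs}(u)z^rw^s$. The functions $\varphi_{rs}$ span the complexification of $\mathcal E$, and

$$
\varphi_{00}(u)=1,\qquad \varphi_{DD}(u)=\kappa:=|c_D|^2/D!>0. \tag{A1}
$$

Let $\mathcal N$ be the channel from the inputs to the memory. Vacuum modes do not contribute to normally ordered moments. By Eq. (1), $\mathcal N$ therefore acts on symbols through the substitution

$$
z_k=\bar v_k\cdot\xi,\qquad w_k=v_k\cdot\xi',\qquad \xi,\xi'\in\mathbb C^m, \tag{A2}
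$$

where the dot product is bilinear. In particular, the memory state has symbol $\prod_k\varphi_{u_k}(z_k,w_k)$. For a stable chain, $\sum_k\|v_k\|<\infty$, so each coefficient converges absolutely and uniformly over histories as $L\to\infty$.

### A.2 The dimension at order two

We prove Lemma 1. The matrix $K=[v_0,\ldots,v_{L-1}]$ has rank $m$, by $\sum_kv_kv_k^\dagger=I$ and the Cayley–Hamilton theorem. A readout is specified by a real bias, a vector $\xi\in\mathbb C^m$, a complex symmetric matrix $W_1$, and a Hermitian matrix $W_2$. These contain $2m^2+3m+1$ real parameters.

Put $B=K^\top W_1K$, $H=K^\dagger W_2K$, $\mu_k=\mu(u_k)$, and $\nu=\sum_nn|c_n|^2$. The output is the bias plus

$$
2\operatorname{Re}\Big[\sum_k(K^\top\xi)_k\mu_k+\sum_kB_{kk}\zeta(u_k)+\sum_{j\ne k}B_{jk}\mu_j\mu_k\Big]+\sum_{j\ne k}H_{jk}\bar\mu_j\mu_k+\nu\operatorname{Tr}H .
$$

By independence of the generators, it vanishes exactly when $\xi=0$, $W_1=0$, $H$ is diagonal, and the bias is $-\nu\operatorname{Tr}H$.

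The map $W_2\mapsto H$ is a bijection onto the Hermitian matrices that vanish on $\ker K$. This kernel is spanned by the coefficient vectors of $z^i\det(z-A)$ for $0\le i<L-m$. A diagonal matrix annihilates these vectors exactly when its entries vanish on the union $\Sigma$ of their supports. The null readouts thus form a space of dimension $L-|\Sigma|$, which gives the formula. Finally, $2m^2+3m<2L^2+2L$ when $m<L$. ∎

### A.3 Reconstruction of the couplings

We prove Lemma 2. Set

$$
\chi^\#(z)=z^m\chi(1/z),\qquad \Theta=\chi/\chi^\#,\qquad \pi(z)=z\chi(z)-(-1)^m\chi^\#(z).
$$

The function $z\Theta(z)$ is a Blaschke product of degree $m+1$, and its argument increases strictly around the unit circle. The monic polynomial $\pi$ therefore has $m+1$ simple roots on the circle. They are invariant under conjugation, and none equals $-1$ because $\Theta(-1)=(-1)^m$. We can thus write them as $e^{-i\vartheta_j}$, with the set of real numbers $\vartheta_j$ symmetric about zero.

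On the circle, $z\Theta'/\Theta=|\Theta'|$. Partial fractions give

$$
\frac{\chi(z)}{\pi(z)}=\sum_j\frac{\omega_j}{z-e^{-i\vartheta_j}},\qquad \omega_j=\frac1{1+|\Theta'(e^{-i\vartheta_j})|}>0 .
$$

The behavior at infinity shows that $\sum_j\omega_j=1$, so $\sum_j\omega_j\delta_{\vartheta_j}$ is a symmetric probability measure. Let $\tau\mathsf h$ be the matrix of multiplication by $\vartheta$ in its orthonormal polynomials. This matrix is tridiagonal with positive off-diagonal entries, and symmetry makes its diagonal zero.

The unitary $U=e^{-i\tau\mathsf h}$ has characteristic polynomial $\pi$ and satisfies $[(z-U)^{-1}]_{00}=\chi/\pi$. By Cramer's rule, this entry also equals $\det(z-A)/\pi(z)$. Hence $\det(z-A)=\chi(z)$.

The response sequences solve the recurrence by Cayley–Hamilton. Since $\sum_kv_kv_k^\dagger=I$, the map $\xi\mapsto(\xi\cdot v_k)_k$ is an isometry into $\ell^2$. Its image has dimension $m$ and is therefore the whole solution space. ∎

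### A.4 Coefficient extraction and measurement variance

We prove Theorem 1.

**Separating the classes.** For a response sequence $y(k)=\xi\cdot v_k$, put $\hat a(y)=\xi\cdot\hat{\boldsymbol r}$ and $\hat a^\dagger(x)=\hat a(\bar x)^\dagger$. Equation (A2) becomes

$$
\big\langle e^{\hat a^\dagger(x)}e^{\hat a(y)}\big\rangle=\prod_{k<L}\varphi_{u_k}(x(k),y(k)). \tag{A3}
$$

By Lemma 2, the response space is an orthogonal sum over the residue classes modulo $G$. On a class whose ages are relabeled $j=0,1,\ldots$, it consists of the sequences $\varrho^jP(j)$ with $\deg P\le p$. The memory modes split accordingly into $G$ groups. Equation (A3) shows that the memory state is a product over these groups, and that each group contains at most $D\ell$ photons.

**Isolating prescribed ages.** Fix a class with $\ell'\le\ell$ ages in the window, and a set $I\subseteq\{0,\ldots,\ell'-1\}$ with $1\le|I|\le p$. For $J\subseteq I$, define the response sequence

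$$
x_J(j)=\varrho^j\prod_{i\in J}\frac{j-i}{\ell}. \tag{A4}
$$

In Eq. (A3), substitute

$$
x=t\,x_I+\sum_{i\in I}z_i\,x_{I\setminus i},\qquad y=t'x_I+\sum_{i\in I}w_i\,x_{I\setminus i}. \tag{A5}
$$

For $i\in I$, we have $x(i)=z_ix_{I\setminus i}(i)$ and $y(i)=w_ix_{I\setminus i}(i)$. These factors of Eq. (A3) contain neither $t$ nor $t'$. Every other factor has degree at most $D$ in each of $t$ and $t'$. By Eq. (A1), its coefficient of $(tt')^D$ is the nonzero constant $\kappa x_I(j)^{2D}$.

For $0\le r_i,s_i\le D$, the coefficient of $(tt')^{D(\ell'-|I|)}\prod_{i\in I}z_i^{r_i}w_i^{s_i}$ is therefore

$$
Z\prod_{i\in I}\varphi_{r_is_i}(u_i),\qquad 
Z=\prod_{j<\ell',\,j\notin I}\kappa x_I(j)^{2D}\ \prod_{i\in I}x_{I\setminus i}(i)^{r_i+s_i}\ne0. \tag{A6}
$$

Let $n_1=D(\ell'-|I|)+\sum_ir_i$ and $n_2=D(\ell'-|I|)+\sum_is_i$, both at most $D\ell$. Define $X$ as $Z^{-1}$ times the same coefficient of

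$$
\frac{\hat a^\dagger(x)^{n_1}\hat a(y)^{n_2}}{n_1!\,n_2!}. \tag{A7}
$$

Then $X$ has order at most $2D\ell$, and $\langle X\rangle=\prod_{i\in I}\varphi_{r_is_i}(u_i)$ on every history.

**Bounding the operator.** For $j\le\ell$ we have $\varrho^j\ge1/2$. The inequality $n!/\ell^n\ge e^{-\ell}$ gives

$$
\prod_{j<\ell',\,j\ne i}\frac{|j-i|}{\ell}=\frac{i!\,(\ell'-1-i)!}{\ell^{\ell'-1}}\ge e^{-2\ell}.
$$

Each factor is at most one, so omitting factors preserves this bound. Also $|x_{I\setminus i}(i)|\ge\ell^{-p}/2$. It follows that $|Z|\ge e^{-C\ell}$.

The sequences in Eq. (A4) satisfy

$$
\|x_J\|^2\le\sum_{j\ge0}e^{-j/\ell}(1+j/\ell)^{2p}\le C\ell .
$$

Hence $\|x\|,\|y\|\le C\sqrt\ell$ when all variables in Eq. (A5) have modulus one. On vectors with at most $D\ell$ photons, the operator in Eq. (A7) and its adjoint then have norm at most

$$
\frac{(\sqrt{2D\ell}\,\|x\|)^{n_1}(\sqrt{2D\ell}\,\|y\|)^{n_2}}{n_1!\,n_2!}\le e^{\sqrt{2D\ell}\,(\|x\|+\|y\|)}\le e^{C\ell}.
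$$

Cauchy's coefficient formula on the unit torus gives a bound $e^{C\ell}$ for $X$ and $X^\dagger$ on these vectors.

**Combining the classes.** Choose a real basis of $\mathcal E$ containing $1$, orthonormal when (ND) holds. For a class $\sigma$, let $\mathcal G_\sigma$ be spanned by the products of nonconstant basis functions at between one and $p$ distinct ages of that class in the window. There are at most $(C\ell)^p$ such products. Each is a combination of the functions in Eq. (A6), normalized by $Z$, with bounded total coefficient.

Taking Hermitian parts and extending linearly gives a map $O_\sigma$ on $\mathcal G_\sigma$ with $\langle O_\sigma(h)\rangle=h$. Write

$$
T=\sum_{|J|\le p}T_J,\qquad T_J\in\bigotimes_{\sigma\in J}\mathcal G_\sigma,
$$

where $J$ now ranges over sets of classes. Define $O_J=(\bigotimes_{\sigma\in J}O_\sigma)(T_J)$ and $O=\sum_JO_J$. The product form of the state gives $g_O=T$, and the order is at most $2pD\ell$.

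Under (ND), the $T_J$ are the orthogonal components of a Hoeffding decomposition [14]. The averaged memory state is a product $\bar\rho_{\rm mem}=\bigotimes_\sigma\bar\rho_\sigma$. The operator bound and Cauchy–Schwarz give

$$
\|O_\sigma(h)\bar\rho_\sigma^{1/2}\|_{\rm HS}\le e^{C\ell}\|h\|_2,\qquad \operatorname{Tr}[\bar\rho_\sigma O_\sigma(h)]=\mathbb Eh=0 .
$$

The second identity makes the vectors $O_J\bar\rho_{\rm mem}^{1/2}$ orthogonal in the Hilbert–Schmidt inner product. Norms of Hilbert-space maps multiply under tensor products, so

$$
\mathbb E\langle O^2\rangle=\sum_J\|O_J\bar\rho_{\rm mem}^{1/2}\|_{\rm HS}^2\le e^{2pC\ell}\sum_J\|T_J\|_2^2 .
$$

This is Eq. (3). ∎

### A.5 Suppression of the infinite past

We prove Theorem 2. Moments again factor over the classes. It therefore suffices to approximate a product $\prod_{i\in I}\varphi_{r_is_i}(u_i)$ within one class by an operator of order at most $2D\ell$.

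Let $k=\max I<\ell$ and $J=I\setminus\{k\}$. Since $|J|\le p-1$, we may use Eq. (A5) with $J$ in place of $I$. In $\prod_{j\ge0}\varphi_{u_j}(x(j),y(j))$, extract the coefficient of

$$
t^{D(k-|J|)+r_k}\ t'^{\,D(k-|J|)+s_k}\prod_{i\in J}z_i^{r_i}w_i^{s_i}.
$$

This coefficient is a moment of order at most $2D(k+1)\le2D\ell$.

Expand the product by selecting the term $x(j)^{d_j}y(j)^{d'_j}$ at each age. A selection can contribute only if

$$
d_j\le D,\qquad d_i\le r_i\ \ (i\in J),\qquad \sum_jd_j=D(k-|J|)+\sum_{i\in I}r_i,
$$

and likewise for $d'$ with $s_i$. Its dependence on $\varrho$ is the single factor $\varrho^E$, where $E=\sum_jj(d_j+d'_j)$.

The exponent $E$ is minimized uniquely by filling the youngest ages first. The minimizer has $d_j=d'_j=D$ for $j<k$ outside $J$, has $(d_i,d'_i)=(r_i,s_i)$ on $I$, and vanishes beyond $k$. In this selection the ages in $J$ supply all powers of $z_i$ and $w_i$, so the other ages supply only $t$ and $t'$. By Eq. (A1), its contribution is

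$$
Z_0\,\varrho^{E_{\min}}\prod_{i\in I}\varphi_{r_is_i}(u_i),
$$

where $Z_0\ne0$ is independent of $\varrho$ and of the inputs.

The total degree is fixed. Thus the number of selections with exponent $E$, and the size of their coefficients, are bounded by polynomials in $E$ uniformly over histories. All remaining selections together contribute $O(\varrho^{E_{\min}+1})$. Dividing by $Z_0\varrho^{E_{\min}}$ gives uniform error $O(\varrho)$. Hermitian parts, products over classes, and linear extension complete the construction. ∎

### A.6 Linear relations and the capacity bound

We prove Theorem 3, first for a window of length $L$. Ages outside the window have zero capacity by independence. The claim is empty if $q=N=\infty$, so let $Q=\min\{q,1+\lceil\log N\rceil\}$ be finite.

**Step 1. Blocks of ages.** We use a known maximum-volume argument [15], related to volumetric spanners [16]. Let $0<\theta\le1$ and $b_0=\lceil m(1+\theta^{-2})\rceil$. Any finite family of more than $b_0$ vectors in $\mathbb C^m$ contains a block of $b_0$ vectors that expresses each remaining vector with coefficient norm at most $\theta$.

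To see this, work in the span of the family and choose the block $B$ to maximize $\det G_B$, where $G_B=\sum_{i\in B}v_iv_i^\dagger$. For $j\notin B$, put $G'=G_B+v_jv_j^\dagger$. Removing $v_i$ multiplies $\det G'$ by $1-v_i^\dagger G'^{-1}v_i$. These $b_0+1$ leverages $v_i^\dagger G'^{-1}v_i$ sum to at most $m$, and by maximality the leverage $\eta$ of $v_j$ is the smallest. The least squared coefficient norm is therefore

$$
v_j^\dagger G_B^{-1}v_j=\frac\eta{1-\eta}\le\frac m{b_0+1-m}\le\theta^2 .
$$

The constant $\theta$ is fixed in Step 5. If $L\le Qb_0$, then Eq. (4) is immediate. Otherwise choose $B_Q$ from all ages, then $B_{Q-1}$ from those that remain, and continue down to $B_2$. Let $\Omega$ be the final remainder. For $k\in\Omega$, define

$$
\eta_k=v_k^\dagger\Big(\sum_{j\in\Omega}v_jv_j^\dagger\Big)^{+}v_k,\qquad\text{so that}\qquad \sum_{k\in\Omega}\eta_k\le m .
$$

Fix $k\in\Omega$ with $\eta_k\le1/2$, and set $B_1=\Omega\setminus\{k\}$. The same leverage identity expresses $v_k$ through $B_1$ with squared coefficient norm $\eta_k/(1-\eta_k)\le2\eta_k$.

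Under the substitution (A2), we thus have relations

$$
z_j=\sum_{l\in B_i}\gamma^{(i)}_{jl}z_l\qquad\text{for } j\in\{k\}\cup B_1\cup\cdots\cup B_{i-1}. \tag{A8}
$$

Their coefficient norms are at most $\sqrt{2\eta_k}$ for $i=1$ and at most $\theta$ for $i\ge2$.

**Step 2. The readout as a functional on symbols.** Fix an admissible $O$ and write $g=g_O$. The target is centered, so subtracting a constant lets us assume $\mathbb Eg=0$. For a polynomial $F$ in the variables $(z_j,w_j)_{j<L}$, let $X_F$ be the input operator with that symbol, and put

$$
\Lambda(F)=\operatorname{Tr}[O\,\mathcal N(X_F)].
$$

By Eq. (A2), the relations (A8) may be used inside $\Lambda$. If $q$ is finite, $\Lambda$ annihilates every monomial of degree greater than $q$.

Let $\bar\rho=\mathbb E\rho(u)$ have symbol $\bar\varphi$. We abbreviate $P(z_j,w_j)$ to $P[j]$ and set $\Phi_I=\prod_{j\notin I}\bar\varphi[j]$. For polynomials $P_0,\ldots,P_n$ and $\boldsymbol j\in B_1\times\cdots\times B_n$, define

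$$
\Lambda_{\boldsymbol j}=\Lambda\big(P_0[k]\,P_1[j_1]\cdots P_n[j_n]\ \Phi_{\{k,j_1,\ldots,j_n\}}\big).
$$

We need two bounds on this array.

First, (ND) provides for each $P\in\mathcal V$ a centered complex function $h_P$ with $\mathbb E[h_P(u)\varphi_u]=P$. Indeed, a dual basis prescribes the off-diagonal entries of $\mathbb E[h_P\rho(u)]$, and centering makes its diagonal zero. Adding a constant to $h_P$ extends this to $P\in\mathcal V+\mathbb C\bar\varphi$.

If $P_0\in\mathcal V+\mathbb C\bar\varphi$ and $P_1,\ldots,P_n\in\mathcal V$, then

$$
\Lambda_{\boldsymbol j}=\mathbb E\Big[g\,h_{P_0}(u_k)\prod_{i=1}^nh_{P_i}(u_{j_i})\Big].
$$

The blocks are disjoint, so the functions multiplying $g$ are orthogonal for different $\boldsymbol j$. Bessel's inequality gives

$$
\Big(\sum_{\boldsymbol j}|\Lambda_{\boldsymbol j}|^2\Big)^{1/2}\le\|g\|_2\prod_{i=0}^n\|h_{P_i}\|_2 . \tag{A9}
$$

Second, suppose only that each $P_i$ has degree at most $D$ in $w$, and that $P_i(0,0)=0$ for $i\ge1$. By (ND), the functions $c_ne^{i\lambda_nu}$ are linearly independent, so $\bar\rho$ is invertible on $\mathcal H_D$. By Sec. A.1, we can therefore write $X_{P_i}=\bar\rho Y_{P_i}$, where $Y_{P_i}$ has finitely many nonzero matrix elements.

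Let $Y_{\boldsymbol j}$ apply these operators at the ages $k,j_1,\ldots,j_n$. Put $R=(\bar\rho^{\otimes L})^{1/2}$, and let $W$ be the passive isometry from the inputs to the memory and the discarded modes. Then

$$
\Lambda_{\boldsymbol j}=\big\langle WY_{\boldsymbol j}^\dagger R,\ (O\otimes I)WR\big\rangle_{\rm HS}.
$$

The second vector has squared norm $\mathbb E\langle O^2\rangle$. The first vectors are mutually orthogonal. Indeed, if $j_i\ne j_i'$, their inner product contains the factor $\operatorname{Tr}(\bar\rho Y_{P_i})=P_i(0,0)=0$. Hence

$$
\Big(\sum_{\boldsymbol j}|\Lambda_{\boldsymbol j}|^2\Big)^{1/2}\le\sqrt{\mathbb E\langle O^2\rangle}\ \prod_{i=0}^n\|Y_{P_i}^\dagger\bar\rho^{1/2}\|_{\rm HS}. \tag{A10}
$$

**Step 3. Two single-mode identities.** For $r,s\le D$ with $(r,s)\ne(0,0)$, the monomial $z\cdot z^rw^s$ lies in $z\mathcal V+z^2\mathcal V$. This is immediate for $r\ne s$. For $r=s$, write it as $z^2\cdot z^{s-1}w^s$. Since $\bar\varphi(0,0)=1$, we obtain

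$$
z\bar\varphi=V_0+zV_1+z^2V_2,\qquad V_0=z,\quad V_0,V_1,V_2\in\mathcal V. \tag{A11}
$$

Rearranging gives $z=z(\bar\varphi-V_1)-z^2V_2$. Every monomial with $0\le s<r\le D$ can therefore be written as

$$
z^rw^s=zU_1+z^2U_2,\qquad U_1,U_2\in\mathcal V+\mathbb C\bar\varphi. \tag{A12}
$$

**Step 4. Expansion through the blocks.** For $0\le s<r\le D$, we expand $\Lambda(z_k^rw_k^s\Phi_{\{k\}})$. Apply Eq. (A12) at age $k$, and call each displayed factor $z$ in front of $U_1$ or $U_2$ a *token*.

At stage $i=1,2,\ldots$, remove the earliest remaining token from each term. Use Eq. (A8) to replace it by a combination of the variables $z_l$, $l\in B_i$. This block has not been used, so age $l$ still carries $\bar\varphi[l]$. Apply Eq. (A11) to $z_l\bar\varphi[l]$. The result is a sum of three terms, with a factor $V_d[l]$ and $d$ new tokens for $d=0,1,2$. Stop expanding a term when it has no tokens, or after stage $Q$.

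A branch stopped at stage $n\ge1$ is specified by its choices $d_0\in\{1,2\}$ and $d_1,\ldots,d_n\in\{0,1,2\}$. There are at most $2\cdot3^n$ such branches. Each contributes

$$
\sum_{\boldsymbol j}\Big(\prod_{i=1}^n\gamma^{(i)}_{j_{\iota(i)},\,j_i}\Big)\Lambda_{\boldsymbol j},\qquad j_0=k. \tag{A13}
$$

Here $\iota(i)<i$ is the stage that created the token used at stage $i$. The polynomials in $\Lambda_{\boldsymbol j}$ are $P_0=z^{t_0}U_{d_0}$ and $P_i=z^{t_i}V_{d_i}$, where $t_i\le2$ counts the unused tokens from stage $i$. Both $\iota$ and these polynomials depend on the branch but not on $\boldsymbol j$.

Summing successively over $j_n,j_{n-1},\ldots,j_1$ shows that the coefficient array in Eq. (A13) has norm at most $\sqrt{2\eta_k}\,\theta^{n-1}$.

A branch with no remaining token satisfies the hypotheses of Eq. (A9). Every other branch has $n=Q$. It satisfies the hypotheses of Eq. (A10), because tokens never increase the degree in $w$. It also contains $Q$ factors from $\mathcal V$ and at least one token, so all its monomials have degree at least $Q+1$. Such branches vanish if $Q=q$.

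**Step 5. Summation.** Only finitely many polynomials $P_i$ occur, and they depend only on the encoding and $P_0$'s underlying input law. Let $K\ge1$ bound all the corresponding single-mode norms in Eqs. (A9) and (A10), and set $\theta=1/(6K)$. Then

$$
2\cdot3^n\theta^{n-1}K^{n+1}=12K^2\,2^{-n}.
$$

Applying Cauchy–Schwarz to Eq. (A13) and summing over branches gives

$$
\big|\Lambda(z_k^rw_k^s\Phi_{\{k\}})\big|\le12K^2\sqrt{2\eta_k}\,\Big(\|g\|_2+2^{-Q}\sqrt{\mathbb E\langle O^2\rangle}\Big). \tag{A14}
$$

The last term is absent if $Q=q$, and otherwise $4^{-Q}\le1/N$. Put $\Delta=\|g\|_2^2+\mathbb E\operatorname{Var}(O)/N$. Since $\mathbb E\langle O^2\rangle=\|g\|_2^2+\mathbb E\operatorname{Var}(O)$, the bound in either case is at most $C\sqrt{\eta_k\Delta}$. Symmetry of $O$ gives the same bound for $r<s$ by complex conjugation.

The polynomial $\mathbb E[e_k(u)\varphi_u]$ belongs to $\mathcal V$ and has coefficients bounded by a constant. Consequently $|\mathbb E[g\,e_k(u_k)]|\le\sqrt{C\eta_k\Delta}$. The objective in Eq. (2) therefore satisfies

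$$
1-2\,\mathbb E[g\,e_k(u_k)]+\Delta\ge1-C\eta_k .
$$

The blocks and leverages do not depend on $O$, so age $k$ has capacity at most $C\eta_k$.

The ages not covered are the $(Q-1)b_0$ ages in $B_2,\ldots,B_Q$ and at most $2m$ ages with $\eta_k>1/2$. Each has capacity at most one. The total is at most $(Q-1)b_0+2m+Cm$, which proves Eq. (4) in window operation.

For continuous operation, fix finitely many ages and one polynomial observable for each. The moments of each observable and of its square converge uniformly as $L\to\infty$, so the corresponding objectives in Eq. (2) converge. The bound is independent of $L$ and passes to the limit. Optimizing the observables and increasing the set of ages completes the proof. ∎

### A.7 The mode threshold

We prove Lemma 3, using the notation of Sec. A.6. Suppose that all of $\mathcal F_{L,p}$ is realized. By linearity, its complexification is realized by complex combinations of observables.

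Since $m\le p$, there is an age $k\le p$ and a relation

$$
z_k=\Xi:=\sum_{j\in J}\gamma_jz_j,\qquad J=\{0,\ldots,p\}\setminus\{k\}.
$$

Put $z_J=\prod_{j\in J}z_j$. Equation (A11) gives

$$
\Lambda(\Xi\,z_J\Phi_J)=\sum_{d=0}^2\Lambda\big(\Xi^dz_J\,V_d[k]\,\Phi_{J\cup\{k\}}\big).
$$

On the right, each $z_j$ with $j\in J$ has exponent $1$, $2$, or $3$. These powers lie in $\mathcal V$ because $D\ge3$. The right side is thus a combination of correlations between $g$ and products of $p+1$ centered factors at distinct ages. It vanishes whenever $g$ belongs to the complexification of $\mathcal F_{L,p}$.

Now take $g=\varphi_{20}(u_j)\prod_{i\in J\setminus j}\varphi_{10}(u_i)$. Since $\mathbb E[h_P\varphi_{rs}]$ is the coefficient of $z^rw^s$ in $P$, the left side equals $\gamma_j$. Hence every $\gamma_j$ is zero and $v_k=0$. No nonconstant function of $u_k$ is then readable, which is a contradiction. ∎

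### A.8 Window length and alignment rates

We prove Corollaries 1 and 2. For $N\ge\max\{e,e^{2C_1}\}$, set

$$
\ell=\Big\lfloor\min\Big\{\frac q{2pD},\frac{\log N}{2C_1}\Big\}\Big\rfloor\ge1,\qquad L=\ell\Big\lfloor\frac m{p+1}\Big\rfloor\ge cM .
$$

By Theorem 1, every $T\in\mathcal F_{L,p}$ has an unbiased readout of order at most $q$ with shot error at most $N^{-1/2}\|T\|_2^2$. This proves the lower bound in Corollary 1.

For $f\in\mathcal C_\alpha$, independence implies that $T=\mathbb E[f\mid u_0,\ldots,u_{L-1}]$ lies in $\mathcal F_{L,p}$. Its readout has error at most $L^{-2\alpha}+N^{-1/2}$ for $f$, which gives the upper bound in Corollary 2. When $N=\infty$, Theorem 2 with sufficiently small $\varrho$ gives the same rate in continuous operation.

For the converse bounds, let $h$ be $\operatorname{Re}\mu$ after centering and normalization. This is possible because (ND) makes $\operatorname{Re}\mu$ nonconstant. For $k<L$, the function $h(u_k)$ belongs to both $\mathcal D_L$ and $\mathcal F_{L,p}$. Theorem 3 bounds the total capacity of these functions by $2C_2M$, so $(1-\delta)L_*\le2C_2M$.

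Finally, put $L_0=\lceil4C_2M\rceil$. For any memory, some age $k<L_0$ has capacity at most $1/2$. The target $f=L_0^{-\alpha}h(u_k)$ lies in $\mathcal C_\alpha$ and satisfies $\mathcal R_{q,N}(f)\ge L_0^{-2\alpha}/2$. This is the lower bound in Corollary 2. ∎
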